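# Symmetry of projections and the maximum of Tukey's halfspace depth

Claude

*Autonomous unpublished manuscript*

**Summary**

Halfspace symmetry passes from a distribution to its projections. We show that the converse holds with exactly one exception: if all planar projections of a distribution are halfspace symmetric, then either it is halfspace symmetric or it is uniform on the four vertices of a tetrahedron. The converse is, however, *not stable*. We determine the exact depth that Tukey's median is guaranteed when all $k$-dimensional projections are arbitrarily close to centrally symmetric. It equals $d/(2d+2)$ for $k=d-1$, and is asymptotic to $\frac12d^{-1/(k+1)}$ for fixed $k$. As applications, we characterize the atomless distributions at which the breakdown point of Tukey's median tends to $1/3$, and compare the known lower and upper bounds for this breakdown point.

## 1 Introduction

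Let $X$ be a random vector in $\mathbb R^d$ with distribution $F$. The halfspace depth of Tukey (1975) is
$$D(x,F)=\inf\{P(X\in H): H\text{ is a closed halfspace containing }x\}.$$
It attains its maximum $\lambda^*(F)$ (Rousseeuw and Ruts, 1999). A point of depth at least $1/2$ is called a *center*, and $F$ is *halfspace symmetric* if it has one (Zuo and Serfling, 2000).

By a *$k$-dimensional projection* of $F$ we mean the law of $\mathbb AX$, where $\mathbb A$ is a $k\times d$ matrix of rank $k$. Let $\lambda_k(F)$ be the infimum of $\lambda^*$ over these projections. Affine maps do not decrease depth, so
$$\lambda^*(F)=\lambda_d(F)\le\lambda_{d-1}(F)\le\dots\le\lambda_1(F).$$

The first two terms govern the robustness of the *halfspace median* (HM) $T^*$, the average of the deepest points of a sample $\mathcal X^n$ with empirical distribution $F_n$. Its breakdown point $\varepsilon(T^*,\mathcal X^n)$ is the least fraction $m/(n+m)$ such that $m$ added points can carry it arbitrarily far. For samples of affine dimension $d\ge2$,
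$$\frac{\lambda^*(F_n)}{1+\lambda^*(F_n)}\le\varepsilon(T^*,\mathcal X^n)\le\frac{\lambda_{d-1}(F_n)}{1+\lambda_{d-1}(F_n)}.\tag{1}$$
The lower bound goes back to Donoho and Gasko (1992). The upper bound is Lemma 4 of Liu, Luo and Zuo (2016), and extends work of Liu, Zuo and Wang (2017) on data in general position. To make the bounds meet at $1/3$, Liu, Luo and Zuo show in their Lemma 5 that projections inherit halfspace symmetry.

This suggests the reverse question. *If all projections of $F$ are symmetric, or nearly so, must the same be true of $F$?*

For convex bodies and central symmetry, the exact version is a classical theorem (Blaschke and Hessenberg, 1917; see also Rogers, 1965). For distributions, Rousseeuw and Struyf (2004) characterize symmetry about a given point, and Francisci and Agostinelli (2026) study symmetry of a single projection. If every $v^\top X$ has a unique median, the exact version is immediate: the median is linear in $v$ on each plane, hence linear. That argument fails for samples of even size and for distributions with gaps in their support. We know of no earlier treatment of the general case or of the approximate question.

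We answer the exact question with no assumption on $F$ (Theorem 1). The approximate question is governed by a combinatorial constant, the load of an intersecting family of sets. This constant gives the exact answer for near central symmetry, and the answer up to a factor of two for near halfspace symmetry (Theorem 2). In particular, planar projections detect exact symmetry, whereas approximate symmetry requires projections of dimension $k\gg\log d$.

The paper is arranged as follows. Section 2 collects two facts on centers and covers. Section 3 treats exact symmetry and Section 4 approximate symmetry. Section 5 returns to the breakdown point, and some remarks close the paper.

## 2 Centers and covers

A point $\theta$ is a center if and only if $v^\top\theta$ is a median of $v^\top X$ for every $v$. We shall repeatedly use the following observation.

**(M)** If $h$ is affine and $a<b$ are medians of $h(X)$, then the open set $\{a<h<b\}$ has probability zero, and so misses the support of $F$.

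The first lemma is known (Zuo and Serfling, 2000).

**Lemma 1.** A distribution that is not concentrated on a line has at most one center.

**Proof.** Let $\theta\ne\theta'$ be centers. For $x$ off the line through them, some affine $h$ satisfies $h(\theta)<h(x)<h(\theta')$. By (M), $x$ is not in the support. $\Box$

For an affine function $f$, put $p(f)=P(f(X)>0)$. Let $I=\{0,\dots,d\}$. Given $f_0,\dots,f_d$ and $J\subset I$, write $f_J=\sum_{i\in J}f_i$. The next lemma is a form of the Helly argument behind the centerpoint theorem.

**Lemma 2.**

(i) If $1\le k\le d$ and $f_0,\dots,f_k$ are nonconstant affine functions with sum $1$, then $\lambda_k(F)\le\max_ip(f_i)$.

(ii) If $\lambda>\lambda^*(F)$, there are nonconstant affine functions $f_0,\dots,f_d$ with sum $1$ and $p(f_i)<\lambda$ for all $i$. If $F$ has no atoms, they can be chosen so that $f_J(X)$ has a continuous distribution for every nonempty $J\subsetneq I$.

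**Proof.** (i) The $f_i$ factor through one $k$-dimensional projection. Every point of its range lies in one of the halfspaces $\{f_i\ge1/(k+1)\}$.

(ii) Each $x$ lies in a closed halfspace of probability less than $\lambda$. Hence $x$ lies outside some nonempty compact convex set of probability greater than $1-\lambda$. By Helly's theorem, $d+1$ such sets $C_0,\dots,C_d$, not necessarily distinct, have empty intersection. Strictly separating $C_0\times\dots\times C_d$ from the diagonal of $(\mathbb R^d)^{d+1}$ gives vectors $v_i$ with
$$\sum_iv_i=0,\qquad \sum_i\max_{z\in C_i}v_i^\top z<0 .$$
The inequality is an open condition on the subspace $\sum v_i=0$. For nonempty $J\subsetneq I$, the map $(v_i)\mapsto v_J=\sum_{i\in J}v_i$ takes this subspace onto $\mathbb R^d$. So all the $v_J$ can be chosen outside any given Lebesgue null set, and in particular nonzero.

If $F$ has no atoms and $X'$ is an independent copy of $X$, Fubini's theorem gives $P(v^\top X=v^\top X')=0$ for almost every $v$. In that case we can make every $v_J^\top X$ continuous. Finally, take $f_i(x)=c\,(v_i^\top x-\max_{z\in C_i}v_i^\top z)$, with $c>0$ chosen to make the sum $1$. $\Box$

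**Counterexample.** Let $F$ be uniform on the vertices of a tetrahedron in $\mathbb R^3$. Lemma 2(i), applied to barycentric coordinates, gives $\lambda^*(F)\le1/4$. By Radon's theorem, the four image points in any planar projection split into two groups whose convex hulls meet. A closed halfplane containing a common point of the hulls contains a point of each group. So every planar projection is halfspace symmetric, although $F$ is not.

## 3 Halfspace symmetry from planar projections

We now show that there is no other counterexample. The main work is in dimension three.

**Lemma 3.** Suppose that $F$ on $\mathbb R^3$ is not halfspace symmetric, but all its planar projections are. Then $F$ is uniform on four affinely independent points.

**Proof.** The support $S$ of $F$ is not contained in a plane, since otherwise $F$ would be an affine image of one of its planar projections. By Lemma 1, the projection along any $u\ne0$ has exactly one center. Its preimage is a line $\ell_u$ parallel to $u$. Among lines parallel to $u$, it is characterized as follows: whenever an affine $h$ is constant on $\ell_u$, that constant is a median of $h(X)$.

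The line $\ell_u$ depends continuously on $u$. Indeed, let $c_u$ be its point in $u^\perp$. Since $c_u^\top c_u$ is a median of $c_u^\top X$, the point $c_u$ lies in every closed ball about the origin of probability greater than $1/2$. Suppose $u_n\to u$ and $c_{u_n}\to c$. For $v\perp u$, choose $v_n\perp u_n$ with $v_n\to v$. By Fatou's lemma,
$$P(v^\top(X-c)\ge0)\ge\limsup_n P(v_n^\top(X-c_{u_n})\ge0)\ge1/2 ,$$
so $c=c_u$.

Put $U_x=\{u\ne0:x\in\ell_u\}$, a closed subset of $\mathbb R^3\setminus\{0\}$. A point on every $\ell_u$ would be a center of $F$. Hence
$$U_x\text{ is not dense, for any }x\in\mathbb R^3.\tag{2}$$

Call a plane *full* if it contains $\ell_w$ for every $w$ parallel to it. If two full planes meet in a line, that line is one of the $\ell_w$. Call $x\in S$ a *pole* if $U_x$ has nonempty interior. Call a line a *directrix* if it is coplanar with every $\ell_u$. The rest of the proof has five parts.

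**(I)** *If $x\in S\setminus\ell_u$, the plane spanned by $x$ and $\ell_u$ is full.*

Take affine coordinates in which $\ell_u$ is the third axis and $x=(1,0,0)$. The plane is then $\{z_2=0\}$. If it is not full, then after rescaling $z_2$ we have $\ell_w\subset\{z_2=1\}$ for some $w=(1,0,w_3)$.

For $\eta>0$, the function $h=z_2+\eta z_1$ vanishes on $\ell_u$. It is also constant on $\ell_{(1,-\eta,w_3)}$, and by continuity this constant tends to $1$ as $\eta\to0$. For small $\eta$, the value $h(x)=\eta$ therefore lies strictly between two medians of $h(X)$. This contradicts (M).

**(II)** *A point $x\in S$ that lies on no directrix is a pole.*

Let $\nu(u)=(c_u-x)\times u$. This vector is continuous in $u$ and orthogonal to $u$. By (I), when it is nonzero it is normal to a full plane through $x$. If all the $\nu(u)$ were orthogonal to some $e\ne0$, then $x+\mathbb Re$ would be a directrix. So they span $\mathbb R^3$.

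Fix $u$ with $a=\nu(u)\ne0$. For all sufficiently small balls $V$ about $u$, the set $\nu(V)$ spans the same subspace $W$. We have $\dim W\ge2$, for otherwise every vector near $u$ would be orthogonal to $a$. Choose $u'$ such that $a'=\nu(u')$ is independent of $a$ and $W+\mathbb Ra'=\mathbb R^3$. Take balls $V$ about $u$ and $V'$ about $u'$ so small that $\nu(t)$ and $\nu(t')$ are independent whenever $t\in V$ and $t'\in V'$.

Pick $b\in\nu(V)$ with $a,b,a'$ independent, and $b'\in\nu(V')$ independent of $a'$. The planes $\operatorname{span}(a,b)$ and $\operatorname{span}(a',b')$ differ. Choose $g$ in the open segment $(a,b)$ outside the second plane, and $g'$ in the open segment $(a',b')$ outside the first. The vector $w=g\times g'$ is orthogonal to $g$ and $g'$, but to neither plane. Hence
$$(w^\top a)(w^\top b)<0,\qquad (w^\top a')(w^\top b')<0 .$$

These inequalities hold on an open set of vectors $w$. For each such $w$, the function $w^\top\nu$ has a zero in $V$ and a zero in $V'$. Thus $w$ is parallel to two distinct full planes through $x$, and so $w\in U_x$.

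**(III)** *Every point of $S$ is a pole.*

First, there cannot be two distinct directrices $L$ and $L'$. If they lay in a common plane, every $\ell_u$ not parallel to that plane would meet both of them, necessarily in the same point. This contradicts (2). If they were skew, they would lie in distinct parallel planes. For $u$ parallel to these planes but to neither line, $\ell_u$ would have to meet both lines, which is impossible.

Next, a directrix $L$ contains every pole, because the lines through a point $y\notin L$ that are coplanar with $L$ all lie in one plane.

If some point of $S$ were not a pole, then by (II) there would be a directrix, and it would contain poles and non-poles alike. But $S$ is not contained in a line.

**(IV)** *If $x,y,y'\in S$ are not collinear, the points of $S$ off their plane lie on a single line through $x$.*

Take coordinates with $x=0$, $y=(1,0,0)$ and $y'=(0,1,0)$. Let $E=\{(s,t):(s,t,1)\in U_x\}$. This set is closed, has nonempty interior by (III), and is not $\mathbb R^2$ by (2).

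If $(s,t)\in E$, the planes $\{z_1=sz_3\}$ and $\{z_2=tz_3\}$ are full by (I). Intersecting planes of these two kinds shows that $E=E_1\times E_2$, where $E_1,E_2\subset\mathbb R$ are closed and have nonempty interior.

Consider a point of $S$ off the plane $\{z_3=0\}$. It is a nonzero multiple of some $(a,b,1)$. For $s\in E_1\setminus\{a\}$ and $t\in E_2$, the plane spanned by $(s,t,1)$ and $(a,b,1)$ is full by (I). Intersecting it with $\{z_1=s'z_3\}$ gives
$$b+(t-b)\frac{s'-a}{s-a}\in E_2\qquad\text{for all }s'\in E_1.\tag{3}$$
Take $s$ interior to $E_1$ and let $s'$ vary near $s$. Then (3) shows that every $t\in E_2\setminus\{b\}$ is interior to $E_2$, so $\partial E_2\subset\{b\}$. It also shows that $E_1=\mathbb R$ would force $E_2=\mathbb R$. The same statements hold with the two coordinates exchanged.

Since $E\ne\mathbb R^2$, neither factor is $\mathbb R$. Therefore $\partial E_1=\{a\}$ and $\partial E_2=\{b\}$. In particular, $(a,b)$ does not depend on the chosen point of $S$.

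**(V)** *Conclusion.* Applying (IV) at $x$ and at $y$, we see that every plane spanned by points of $S$ misses exactly one point of $S$. Take four affinely independent points of $S$. A fifth point would have to lie on all four of their face planes, which is impossible. So $S$ consists of these four points.

Let their masses be $m_1\le m_2\le m_3\le m_4$. An atom of mass at least $1/2$ is a center, so $m_4<1/2$. Projecting along the edge that joins the two lightest points gives a triangle with masses $m_1+m_2$, $m_3$ and $m_4$. By Lemma 2(i), its maximum depth is at most its largest mass. Hence $m_1+m_2\ge1/2$, and all four masses equal $1/4$. $\Box$

**Theorem 1.** Let $F$ be any distribution on $\mathbb R^d$, $d\ge3$. All planar projections of $F$ are halfspace symmetric if and only if $F$ is halfspace symmetric or is uniform on four affinely independent points.

**Proof.** Sufficiency follows from $\lambda_2\ge\lambda^*$ and the counterexample. For necessity, suppose first that the support has at most four points. It then lies in a three-dimensional flat, and Lemma 3 applies.

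When the support has at least five points, we show by induction on $d$ that $F$ has a center. The case $d=3$ is Lemma 3. Let $d\ge4$. By induction we may assume that $F$ is not concentrated on a hyperplane.

Fix five support points, and call $u\neq0$ *admissible* if it is parallel to none of their ten differences. The projection along an admissible $u$ has at least five support points, so it has a center by induction. Let $\ell_u$ be the preimage of that center.

For independent admissible $u,u'$, project along $\operatorname{span}(u,u')$. The image of $F$ has affine dimension $d-2\ge2$, so it has at most one center. Both $\ell_u$ and $\ell_{u'}$ are mapped to a center. They therefore lie in a common two-dimensional plane, and meet.

Fix such a pair, meeting at $\theta$. If $w\notin\operatorname{span}(u,u')$ is admissible, then $\ell_w$ meets both lines without lying in their plane, so it passes through $\theta$. For any $v\neq0$, the space $v^\perp$ has dimension at least three and hence contains such a $w$. Thus $v^\top\theta$ is a median of $v^\top X$ for every $v$. $\Box$

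## 4 The maximum depth under nearly symmetric projections

Call the law of $Y$ *$\delta$-centrally symmetric* if, for some $\theta$,
$$|P(Y\in H)-P(2\theta-Y\in H)|\le\delta\quad\text{for all closed halfspaces }H.\tag{4}$$
This property passes to affine images, and it gives $\theta$ depth at least $(1-\delta)/2$.

Let $2\le k\le d-1$. Consider random subsets $Q$ of $I=\{0,\dots,d\}$ such that any $k+1$ possible values of $Q$, repetitions allowed, have a common element. Define
$$\mathcal L(d,k)=\min_Q\ \max_{i\in I}P(i\in Q).$$
The minimum is attained, since there are finitely many families of subsets of $I$. For pairwise intersecting families, this quantity is the *load* of Naor and Wool (1998). The next lemma uses standard arguments: their averaging bound, finite projective spaces, and the usual integrality gap example for set cover (see Vazirani, 2001).

**Lemma 4.**

(i) $\mathcal L(d,d-1)=d/(d+1)$.

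(ii) For fixed $k$, $\mathcal L(d,k)\sim d^{-1/(k+1)}$ as $d\to\infty$.

(iii) Up to absolute constant factors, $1-\mathcal L(d,k)$ equals $\min\{1,\ k^{-1}\log(2d/k)\}$.

**Proof.** Write $N=d+1$, $r=k+1$ and $\mathcal L=\mathcal L(d,k)$. The complement of a uniformly chosen singleton shows that $\mathcal L\le d/N<1$. So, for an optimal $Q$, each element is omitted by some possible value. It follows that any $j\le r$ possible values share at least $r-j+1$ elements. Averaging over $j$ independent copies of $Q$ gives
$$r-j+1\le N\mathcal L^j .$$
The choice $j=1$ proves (i). The choices $j=r$ and $j=\lceil r/2\rceil$ give
$$\mathcal L\ge N^{-1/r},\qquad 1-\mathcal L\le\log(1/\mathcal L)\le(2/r)\log(2N/r).$$

In the constructions for the opposite bounds, some elements of $I$ may be left unused. For (ii), let $q$ be the largest prime with $1+q+\dots+q^r\le N$. Then $q\sim N^{1/r}$ by the prime number theorem. Any $r$ hyperplanes of the $r$-dimensional projective space over $\mathbb F_q$ meet. A uniformly chosen hyperplane gives $\mathcal L<1/q$.

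For (iii), put $t=\lfloor\log_2(1+N/(r+1))\rfloor\ge1$ and $m=\lceil(r+1)/t\rceil$. Take $m$ disjoint copies of $\mathbb F_2^t\setminus\{0\}$, which together have at most $N$ elements. Choose one copy and one nonzero linear functional uniformly. Obtain $Q$ from the union by deleting, in the chosen copy, the points where the functional equals $1$.

Since $r<mt$, any $r$ values of $Q$ impose fewer than $t$ equations on some copy, and so they intersect. Each element is deleted with probability at least $1/(2m)\ge t/(2r+2t)$. This completes (iii). $\Box$

For an affine function $f$, let $r_f(x)=P(f(X)>f(x))$. If $f(X)$ has a continuous distribution, then $r_f(X)$ is uniform on $[0,1]$. Near symmetry in the plane controls how these ranks behave under addition.

**Lemma 5.** Assume one of the following, and define $b(h)$ for affine $h$ accordingly.

(a) All planar projections of $F$ are $\delta$-centrally symmetric, and $b(h)=1-p(h)$.

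(b) $\lambda_2(F)\ge1/2-\delta$, and $b(h)=1/2$.

Let $f,g$ be affine functions such that $f(X)$, $g(X)$ and $f(X)+g(X)$ have continuous distributions. If $p(h)<r_h(x)<b(h)-\delta$ for both $h=f$ and $h=g$, then
$$p(f+g)\le r_{f+g}(x)\le b(f+g)+\delta .$$

**Proof.** Put $Y=(f(X),g(X))$ and $y=(f(x),g(x))$. The inequalities $r_h(x)>p(h)$ force $y_1,y_2<0$. This gives the lower bound.

In case (a), take $\theta$ as in (4) for $Y$, and put $y'=2\theta-y$. Then
$$P(Y_1>y_1')\ge P(Y_1<y_1)-\delta=1-r_f(x)-\delta>p(f).$$
So $y_1'<0$, and likewise $y_2'<0$. Hence
$$p(f+g)\le P(Y_1+Y_2>y_1'+y_2')\le1-r_{f+g}(x)+\delta .$$

In case (b), let $\theta$ be a deepest point for $Y$. Then $P(Y_1>\theta_1)\ge1/2-\delta>r_f(x)$. So $y_1>\theta_1$, and likewise $y_2>\theta_2$. Hence
$$r_{f+g}(x)\le P(Y_1+Y_2>\theta_1+\theta_2)\le1/2+\delta.\qquad\Box$$

**Theorem 2.** Let $2\le k\le d-1$, $\delta>0$ and $\mathcal L=\mathcal L(d,k)$.

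(a) If all $k$-dimensional projections of $F$ are $\delta$-centrally symmetric, then
$$\lambda^*(F)\ge\mathcal L/2-2^{d+1}\delta .$$

(b) If $F$ has no atoms and $\lambda_k(F)\ge1/2-\delta$, then
$$1/2-\lambda^*(F)\le1-\mathcal L+2^{d+2}\delta .$$

(c) There is a finite mixture $F$ of nonsingular normal distributions with $\lambda^*(F)\le\mathcal L/2+\delta$, all of whose $k$-dimensional projections satisfy (4), even for all Borel sets $H$.

**Proof.** *Parts (a) and (b).* We may assume in (a) too that $F$ has no atoms. Indeed, let $Z$ be standard normal and independent of $X$. Conditioning on $Z$ and using its symmetry shows that the law $F^\eta$ of $X+\eta Z$ still satisfies the hypothesis. If $\lambda$ and the $f_i$ are as in Lemma 2(ii), the halfspaces $\{f_i\ge1/(d+1)\}$ cover $\mathbb R^d$ and have $F^\eta$-probability less than $\lambda$ for small $\eta$. So $\limsup_{\eta\to0}\lambda^*(F^\eta)\le\lambda^*(F)$.

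Fix $\lambda>\lambda^*(F)$, take $f_0,\dots,f_d$ from Lemma 2(ii), and use the corresponding case of Lemma 5. For nonempty $J\subsetneq I$, abbreviate $p(f_J)$, $r_{f_J}$ and $b(f_J)$ to $p_J$, $r_J$ and $b_J$.

Call $x$ *regular* if $r_J(x)\ne p_J$ and $|r_J(x)-b_J|>\delta$ for all such $J$. Since each $r_J(X)$ is uniform,
$$P(X\text{ is not regular})\le2^{d+2}\delta .$$
Say that $J$ is *active* at a regular point $x$ if $p_J<r_J(x)<b_J$. In that case $r_J(x)<b_J-\delta$.

Suppose that disjoint sets $J,J'$ are active at $x$ and that $J\cup J'\ne I$. Lemma 5 and regularity show that $J\cup J'$ is active at $x$. By induction, a nonempty $J\subsetneq I$ is active at $x$ whenever all its singletons are.

For regular $x$, let $Q(x)$ be the set of $i$ such that $\{i\}$ is not active at $x$. For other $x$, let $Q(x)=I$. We claim that any $k+1$ of the sets $Q(x)$ intersect.

Otherwise $I$ has a partition into at most $k+1$ parts, each disjoint from some $Q(x)$. After refining it, we may assume there are exactly $k+1$ nonempty parts. Each part $J$ is active at some regular point, so $p_J<b_J-\delta$. This says $p_J<(1-\delta)/2$ in case (a), and $p_J<1/2-\delta$ in case (b). In both cases $p_J<\lambda_k(F)$. As the $k+1$ functions $f_J$ sum to $1$, this contradicts Lemma 2(i).

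By the definition of $\mathcal L$, some $i$ therefore satisfies
$$\mathcal L\le P(i\in Q(X))\le1-(b_{\{i\}}-p_{\{i\}})+2^{d+2}\delta .$$
The right side is less than $2\lambda+2^{d+2}\delta$ in case (a), and less than $1/2+\lambda+2^{d+2}\delta$ in case (b). Now let $\lambda\downarrow\lambda^*(F)$.

*Part (c).* Take an optimal random set, and let $\pi_Q>0$ be the probabilities of its possible values $Q$. Each $Q$ has at least two elements: a value $\{i\}$ would force $i$ into all the others, whereas $\mathcal L<1$.

Fix a simplex of diameter $1$ with vertices $e_0,\dots,e_d$ and barycentric coordinates $\beta_0,\dots,\beta_d$. Let $\Phi_Q$ be the face with vertices $e_i$, $i\in Q$. Let $\mu_Q$ be its centroid and $\Pi_Q$ the orthogonal projector onto its direction space. Put
$$F_R=\sum_Q\pi_Q\,N\big(\mu_Q,\ R^2\Pi_Q+R^{-2}(\mathrm{Id}-\Pi_Q)\big).\tag{5}$$

As $R\to\infty$, the probability of $\{\beta_i\ge1/(d+1)\}$ under component $Q$ tends to $1/2$ if $i\in Q$, and to $0$ otherwise. These halfspaces cover $\mathbb R^d$, so
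$$\limsup_{R\to\infty}\lambda^*(F_R)\le\frac12\max_i\sum_{Q\ni i}\pi_Q .\tag{6}$$
The right side equals $\mathcal L/2$.

Let $\mathbb A$ be any $k\times d$ matrix. Any $k+1$ of the faces share a vertex. By Helly's theorem in $\mathbb R^k$, all the sets $\mathbb A\Phi_Q$ contain a common point $\theta$. Move each mean $\mu_Q$ to a point of $\Phi_Q$ that $\mathbb A$ maps to $\theta$. Each mean moves by Mahalanobis distance at most $1/R$, so the mixture changes by at most $1/R$ in total variation. The image of the new mixture under $\mathbb A$ is centrally symmetric about $\theta$.

Thus the image of $F_R$ satisfies (4) for all Borel sets, with $2/R$ in place of $\delta$. Taking $R$ large finishes the proof. $\Box$

**Remark 1.** By (a) and (c), the smallest value of $\lambda^*$ compatible with $\delta$-centrally symmetric $k$-dimensional projections tends to exactly $\mathcal L(d,k)/2$ as $\delta\downarrow0$. This limit is $3/8$ for $d=3$, and about $\frac12d^{-1/3}$ for planar projections in high dimension. At $\delta=0$, Theorem 1 gives $1/2$.

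**Remark 2.** By (b) and (c), the largest deficit $1/2-\lambda^*$ among atomless distributions with $\lambda_k\ge1/2-\delta$ tends to a number between $(1-\mathcal L)/2$ and $1-\mathcal L$. By Lemma 4(iii), this number vanishes as $d\to\infty$ if and only if $k/\log d\to\infty$.

## 5 The limiting breakdown point of HM

Theorem 1 supplies a converse to the limit theorem of Liu, Luo and Zuo (2016).

**Theorem 3.** Let $d\ge3$, and let $\mathcal X^n$ be an i.i.d. sample from an atomless $F$ that is not concentrated on a hyperplane. Then $\varepsilon(T^*,\mathcal X^n)\to1/3$ almost surely if and only if $F$ is halfspace symmetric. If $F$ is not, then $\limsup_n\varepsilon(T^*,\mathcal X^n)<1/3$ almost surely.

**Proof.** Almost surely, the sample has affine dimension $d$ for large $n$, and $F_n\to F$ uniformly over halfspaces. Hence $\lambda_k(F_n)\to\lambda_k(F)$ for every $k$. Some $v^\top X$ has a continuous distribution, so $\lambda_{d-1}(F)\le\lambda_1(F)\le1/2$.

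If $F$ is halfspace symmetric, both bounds in (1) tend to $1/3$. If it is not, Theorem 1 gives a planar projection without a center. Then $\lambda_{d-1}(F)\le\lambda_2(F)<1/2$, and the upper bound in (1) has a limit below $1/3$. $\Box$

Without symmetry, the two bounds in (1) need not meet. The last theorem shows how far apart their limits can be.

**Theorem 4.** Let $d\ge3$. For every atomless $F$,
$$\lambda_{d-1}(F)-\lambda^*(F)\le\frac1{d+1}+\sqrt{1-2\lambda_{d-1}(F)} .\tag{7}$$
On the other hand, for each integer $1\le s\le d-1$ there are normal mixtures $F_R$ with
$$\limsup_{R\to\infty}\lambda^*(F_R)\le\frac12-\frac{s}{2(d+1)},\qquad\liminf_{R\to\infty}\lambda_{d-1}(F_R)\ge\frac12-\frac{s(s-1)}{2d(d+1)} .\tag{8}$$

**Proof.** Put $\Lambda=\lambda_{d-1}(F)$, $\gamma=1-2\Lambda\ge0$ and $N=d+1$. We may assume $\lambda^*(F)<\Lambda$. Take $\lambda$ strictly between them and $f_0,\dots,f_d$ from Lemma 2(ii). Each event $B_i=\{\lambda<r_{f_i}(X)<\Lambda\}$ has probability $\Delta=\Lambda-\lambda$.

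Let $i\ne j$. Lemma 2(i), applied to $f_i+f_j$ and the other $d-1$ functions, gives $p(f_i+f_j)\ge\Lambda$. By Lemma 5(b) with $\delta=\gamma/2$,
$$\Lambda\le r_{f_i+f_j}(X)\le1-\Lambda\quad\text{on }B_i\cap B_j .$$
Hence $P(B_i\cap B_j)\le\gamma$. If $M$ is the number of events $B_i$ that occur, then
$$N^2\Delta^2=(EM)^2\le EM^2\le N\Delta+N^2\gamma .$$
So $\Delta\le1/N+\sqrt\gamma$. Letting $\lambda\downarrow\lambda^*(F)$ proves (7).

For (8), use the mixture (5) with equal weights on all subsets $Q\subset I$ of size $m=d+1-s\ge2$. The derivation of (6) used only that each $Q$ has at least two elements, so it gives the first inequality.

For the second, take any $R_n\to\infty$ and unit vectors $u_n\to u$. Write $u=\sum\alpha_ie_i$ with $\sum\alpha_i=0$, and fix $j$ with $\alpha_j\ne0$. We bound the depth of the image of $e_j$ in the projection along $u_n$. By compactness, it suffices to consider halfspaces $H_n=\{z:v_n^\top(z-e_j)\ge0\}$, where the $v_n$ are unit vectors with $v_n\perp u_n$ and $v_n\to v$.

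The probability of $H_n$ under component $Q$ tends to $1/2$ in two cases:

- If $j\in Q$, the mean can be moved to $e_j$ at a cost of $1/R_n$ in total variation.
- If $v^\top z$ is not constant on $\Phi_Q$, the variance in direction $v_n$ tends to infinity.

Every remaining $Q$ lies within one class of the partition of $I\setminus\{j\}$ by the value of $v^\top e_i$. This partition has at least two classes. Indeed, if $v^\top e_i=c$ for all $i\ne j$, then $0=v^\top u=\alpha_j(v^\top e_j-c)$, which forces $v=0$.

So, for some $1\le a\le d-1$, the number of remaining sets is at most $\binom am+\binom{d-a}m\le\binom{d-1}m$. Their total weight is at most
$$\binom{d-1}m\Big/\binom{d+1}m=\frac{s(s-1)}{d(d+1)} .$$
This proves the second inequality in (8). $\Box$

**Remark 3.** Both terms on the right of (7) are needed, and neither can be reduced by more than a factor of two. For $s=1$, the square root tends to zero while the left side is at least $1/(2d+2)-o(1)$. For $1\ll s\ll d$ and large $R$, the left side is much larger than $1/d$ and is at least $(1/2-o(1))$ times the square root.

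## 6 Concluding remarks

Apart from four equal masses on a tetrahedron, halfspace symmetry can be read off from planar projections, whatever the atoms or gaps of the distribution. Approximate symmetry cannot. The mixtures (5) have nearly symmetric projections because their components spread along faces of a simplex that meet $k+1$ at a time but have no common point. Theorem 2 shows that, for near central symmetry, no distribution does worse in the limit.

Two points remain unsettled. We have not closed the factor of two in Remark 2, and Theorem 2(b) gives no lower bound on $\lambda^*$ when $\mathcal L\le1/2$. We also do not know whether Theorem 2(b) holds for distributions with atoms. The tetrahedron would attain its limiting bound for $d=3$ and $k=2$.
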